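\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the Number of Real Solutions of a Gaussian T-Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic T-Riccati equation of order $n$ has $2^n$ complex solutions, but it may have no real one. We ask how often this happens, and how many real solutions there are otherwise. For coefficients with independent standard Gaussian entries we determine the distribution of the number of real solutions for every $n$, in terms of one explicit Pfaffian. We deduce that a real solution exists with probability $\exp(-(0.517\ldots+o(1))\sqrt n)$ and that the expected number of real solutions is $2^{n/2}\exp(-(0.178\ldots+o(1))\sqrt n)$. Both constants are explicit integrals. For the equation with the conjugate transpose and complex Gaussian data, the probability of solvability is exactly a product of $n$ binomial probabilities.
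\end{abstract}

\section{Introduction}\label{sec:intro}
We study the real zeros of the nonsymmetric T-Riccati operator, that is, the matrices $X\in\RR^{n\times n}$ with
\begin{equation}\label{eq:TR}
\mathcal R_T(X):=DX+X^TA-X^TBX+C=0,\qquad A,B,C,D\in\RR^{n\times n}.
\end{equation}
Their number is denoted by $N$.

Benner and Palitta \cite{BP} proved that $N>0$ under sign conditions on $B$ and $C$, an M-matrix condition on the T-Sylvester operator $\mathcal S_T(Y):=DY+Y^TA$, and the existence of a nonnegative supersolution. They compute a solution by a Newton--Kleinman iteration. Benner, Iannazzo, Meini and Palitta \cite{BIMP} described the solutions through deflating subspaces of a palindromic pencil. Their existence result for a real solution associated with the unit disk assumes that this pencil has no eigenvalue on the unit circle.

These results leave open how restrictive such hypotheses are. What fraction of all T-Riccati equations has a real solution, and how many real solutions does a solvable equation usually have? To our knowledge these questions have not been considered. Since \eqref{eq:TR} is homogeneous in the data, it is natural to measure the fraction on the unit sphere of $\RR^{4n^2}$, or equivalently to take independent standard Gaussian entries.

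For this model we find the distribution of $N$ for every $n$ (Theorem~\ref{th:exact}). With
\begin{equation}\label{eq:kappa}
\kappa:=-\int_0^\infty\log\erf(t)\,dt=1.0344\ldots,\qquad
\kappa':=\kappa-\int_0^\infty\log(1+e^{-t^2})\,dt=0.3563\ldots,
\end{equation}
we then prove (Theorem~\ref{th:asym}) that
\begin{equation}\label{eq:main}
\PP(N>0)=e^{-\frac{\kappa}{2}\sqrt n+\mathcal O(n^{1/3}\log^2n)},\qquad
\EE N=2^{n/2}e^{-\frac{\kappa'}{2}\sqrt n+\mathcal O(n^{1/3}\log^2n)}.
\end{equation}
A large equation is thus almost never solvable over $\RR$, although on average it has exponentially many real solutions. If the transpose is replaced by the conjugate transpose and the data are complex Gaussian, the probability of solvability is exactly $g_0g_1\cdots g_{n-1}$ (Theorem~\ref{th:star}), where
\begin{equation}\label{eq:g}
g_j:=4^{-n}\sum_{|i|\leq j}\binom{2n}{n+i}.
\end{equation}

The transposition in \eqref{eq:TR} is responsible for this behavior. The real solutions of the standard equation $DX+XA-XBX+C=0$ correspond to the real $n$-dimensional invariant subspaces of a Gaussian matrix of order $2n$. Almost surely there is one, unless $n$ is odd and that matrix has no real eigenvalue. The probability of this exception tends to zero \cite{KPTTZ}.

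The closest earlier results concern unstructured pencils. The real eigenvalues of a real Gaussian pencil were counted by Edelman, Kostlan and Shub \cite{EKS}. Forrester and Mays \cite{FM} found the distribution of their number, and Forrester \cite{For} studied its asymptotics. We use the eigenvalue calculus of \cite{Ede,FM}, and we count solutions by a Kac--Rice argument on the Grassmannian, as is done for lines on hypersurfaces in \cite{BLLP}. In \cite{FM} the resulting Pfaffian splits into explicit factors. Ours is the Pfaffian of a full matrix, and the main work lies in estimating it. The second formula in \eqref{eq:main} may be compared with the law of Shub and Smale \cite{SS}, by which a Kostlan polynomial system has on average the square root of its complex number of zeros. Here that law fails by a factor exponential in $\sqrt n$.

The paper is arranged as follows. Section~\ref{sec:count} reduces the problem to an average of the determinant of $\mathcal S_T$. This average is evaluated in section~\ref{sec:exact} and estimated for large $n$ in section~\ref{sec:large}. Section~\ref{sec:star} treats the conjugate transpose. Small orders are worked out in section~\ref{sec:ex}, and section~\ref{sec:concl} contains our conclusions.

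We write $\Lambda(H)$ for the spectrum of $H$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Pfaffian is $\Pf$, and $d^2z$ is the area element. We set
\[
\nu:=n+\tfrac12,\qquad \gamma_p:=\prod_{j=1}^p\Gamma(j/2),\qquad
m(x):=\frac{\Gamma(\nu+x)\Gamma(\nu-x)}{\Gamma(\nu)^2}\quad(|x|<\nu).
\]
We recall the matrix $t$-integral \cite[Chapter 4]{GN},
\begin{equation}\label{eq:tint}
\int_{\RR^{p\times q}}\det(I+YY^T)^{-\alpha}dY=\pi^{pq/2}\prod_{j=0}^{p-1}\frac{\Gamma(\alpha-\frac{q+j}2)}{\Gamma(\alpha-\frac j2)},\qquad \alpha>\frac{p+q-1}2 .
\end{equation}
The \emph{graph} of $X\in\RR^{q\times p}$ is the range of $\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$. In these coordinates, every finite orthogonally invariant measure on the Grassmannian of $p$-planes in $\RR^{p+q}$ is a multiple of $\det(I+X^TX)^{-(p+q)/2}dX$. By \eqref{eq:tint} the latter has mass $v_{p,q}:=\pi^{pq/2}\gamma_p\gamma_q/\gamma_{p+q}$.

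The following assumption is in force whenever we refer to \eqref{eq:TR}.
\begin{Ass}\label{ass}
The $4n^2$ entries of $A,B,C,D$ are independent real standard Gaussian variables.
\end{Ass}

\section{Real solutions and the T-Sylvester determinant}\label{sec:count}
As in \cite{BIMP}, we collect the data in one matrix:
\[
M:=\begin{bmatrix}C&D\\A&-B\end{bmatrix},\qquad S:=M+M^T,\qquad K:=M-M^T.
\]
A subspace is \emph{isotropic} for $M$ if $u^TMv=0$ for all its vectors $u,v$. Since $\mathcal R_T(X)=V^TMV$ for $V=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$, the solutions of \eqref{eq:TR} are the matrices with isotropic graph. The first lemma is the generic case of \cite[Theorem 1]{BIMP}, after a Cayley transformation.

\begin{lemma}\label{lem:struct}
Almost surely, $K$ is invertible, $K^{-1}S$ has $2n$ distinct eigenvalues $\pm\mu_1,\ldots,\pm\mu_n$, and \eqref{eq:TR} has $2^n$ complex solutions. Their graphs are the invariant subspaces of $K^{-1}S$ obtained by selecting one eigenvalue from each pair. If some eigenvalue is purely imaginary, then $N=0$. Otherwise
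\[
N=2^{(n+r)/2},
\]
where $r$ is the number of positive real eigenvalues, and exactly one real solution selects only eigenvalues with positive real part.
\end{lemma}
\begin{proof}
Transposition shows that $\det(S-\mu K)$ is even in $\mu$. Its leading coefficient and its discriminant are nonzero polynomials in the data, as one sees by taking $B=C=0$ and suitable diagonal $A,D$. This gives the claims on $K$ and on the spectrum.

If $Sv_\mu=\mu Kv_\mu$ and $Sv_\lambda=\lambda Kv_\lambda$, then $(\lambda+\mu)v_\lambda^TKv_\mu=0$. As $K$ is invertible, $v_\lambda^TKv_\mu\neq0$ exactly when $\lambda=-\mu$. Hence every selection spans a subspace that is isotropic for $K$ and $S$, and so for $M$. Conversely, let $\mathcal U$ be $n$-dimensional and isotropic for $M$. Then $K\mathcal U$ is the annihilator of $\mathcal U$ and contains $S\mathcal U$. Thus $\mathcal U$ is invariant under $K^{-1}S$, and it comes from a selection.

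For a fixed $V\in\CC^{2n\times n}$ of full rank, the leading minor of $O^TV$ is a real analytic function of $O\in SO(2n)$. It is nonzero at some signed permutation, hence almost everywhere. Since $O^TMO$ has the law of $M$, all $2^n$ subspaces are almost surely graphs.

A solution is real if and only if its selection is closed under conjugation. A purely imaginary pair makes this impossible. If there is no such pair, each of the $r$ real pairs and each of the $(n-r)/2$ quadruples $\{\pm\mu,\pm\bar\mu\}$ offers two choices.
\end{proof}

The distribution of $N$ is therefore encoded in the polynomial
\begin{equation}\label{eq:Phi}
\Phi_n(s):=\sum_{r=0}^n\PP\big(N=2^{(n+r)/2}\big)s^r,\qquad
\PP(N>0)=\Phi_n(1),\qquad \EE N=2^{n/2}\Phi_n(\sqrt2).
\end{equation}

Put $A_X:=A-BX$ and $D_X:=D-X^TB$. The Fr\'echet derivative of $\mathcal R_T$, which defines the Newton step in \cite{BP}, is $\mathcal R_T'[X](Y)=D_XY+Y^TA_X$. At a solution we have $MV=\left[\begin{smallmatrix}-X^T\\I\end{smallmatrix}\right]A_X$ and $M^TV=\left[\begin{smallmatrix}-X^T\\I\end{smallmatrix}\right]D_X^T$. So the selected eigenvalues are those of
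\[
H_X:=(A_X-D_X^T)^{-1}(A_X+D_X^T).
\]

\begin{lemma}\label{lem:KR}
For every nonnegative Borel function $f$ of the spectrum,
\[
\EE\sum_{X\in\RR^{n\times n}:\ \mathcal R_T(X)=0}f(\Lambda(H_X))=v_{n,n}(2\pi)^{-n^2/2}\,\EE\big[\,|\det\mathcal S_T|\,f(\Lambda(H_0))\big].
\]
\end{lemma}
\begin{proof}
Both sides define finite measures, so we may take $f$ bounded and continuous. Restricting the sum to a Borel set of graphs defines a finite measure on the Grassmannian. This measure is orthogonally invariant, because $M\mapsto O^TMO$ preserves the law of $M$ and the selected eigenvalues.

For fixed $A,B,D$, apply the area formula to the map $X\mapsto C(X):=X^TBX-DX-X^TA$. It shows that our measure has the density
\[
\varrho(X)=(2\pi)^{-n^2/2}\,\EE\Big[e^{-\|C(X)\|_F^2/2}\,|\det\mathcal R_T'[X]|\,f(\Lambda(H_X))\Big].
\]
This function is continuous by dominated convergence. Hence $\varrho(X)=\varrho(0)\det(I+X^TX)^{-n}$, and the total mass is $v_{n,n}\varrho(0)$.
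\end{proof}

The matrices $P:=(A-D^T)/\sqrt2$ and $Q:=(A+D^T)/\sqrt2$ are independent and standard Gaussian, and $H_0=P^{-1}Q$. The next formula is a quantitative form of the known criterion for the invertibility of $\mathcal S_T$; see, e.g., \cite{DD}.

\begin{lemma}\label{lem:det}
If $\Lambda(H_0)=\{\mu_1,\ldots,\mu_n\}$, then
$|\det\mathcal S_T|=2^{n/2}|\det P|^n\prod_i|\mu_i|\prod_{i<j}|\mu_i+\mu_j|$.
\end{lemma}
\begin{proof}
The substitution $Z=P^TY$ has Jacobian $|\det P|^n$ and gives
\[
\sqrt2\,\mathcal S_T(Y)=(H_0^TZ+Z^TH_0)+(Z^T-Z).
\]
On symmetric $Z$ the right-hand side is a Lyapunov operator, with eigenvalues $\mu_i+\mu_j$, $i\leq j$. Modulo symmetric matrices it is multiplication by $-2$. The powers of two combine to $2^{-n^2/2}\,2^{n}\,2^{n(n-1)/2}=2^{n/2}$.
\end{proof}

\section{The distribution of the number of real solutions}\label{sec:exact}
By Lemmas~\ref{lem:KR} and~\ref{lem:det}, we need the law of $\Lambda(P^{-1}Q)$ under the weight $|\det P|^n$. We compute it first, and then integrate it over the right half-plane.

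\subsection{An eigenvalue density}
For $1\leq p\leq n$ and $H\in\RR^{p\times p}$, let
\[
W_p(H):=\gamma_p\,\pi^{-p^2/2}\Big(\prod_{j=1}^p\Gamma(n+\tfrac j2)\Big)\det(I+HH^T)^{-n-p/2}.
\]
Substitute $Q=PH$, then rescale $P$ on the right by $(I+HH^T)^{1/2}$. Since $\EE|\det P|^{2n}=2^{n^2}\gamma_n^{-1}\prod_{j=1}^n\Gamma(n+\frac j2)$, we obtain
\begin{equation}\label{eq:weight}
\EE\big[|\det P|^nf(\Lambda(P^{-1}Q))\big]=2^{n^2/2}\gamma_n^{-2}\int f(\Lambda(H))W_n(H)\,dH .
\end{equation}
We also introduce the probability density $\varphi$ on $\RR$ and the weight $\omega$ given by
\[
\varphi(t):=\frac{\Gamma(n+1)}{\sqrt\pi\,\Gamma(\nu)}(\cosh t)^{-2\nu},\qquad \omega(y):=4\int_{2y}^\infty\varphi(t)\,dt .
\]
Euler's beta integral gives $\int e^{2xt}\varphi(t)\,dt=m(x)$. By Fubini's theorem,
\begin{equation}\label{eq:omega}
\int_0^\infty\sinh(4xy)\,\omega(y)\,dy=\frac{m(x)-1}{2x},\qquad 0<|x|<\nu .
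\end{equation}

The following lemma is the computation of \cite{Ede,FM} with a different exponent. We prove it because the constants matter. Densities of spectra refer to Lebesgue measure in the real eigenvalues and in the eigenvalues of the upper half-plane, each unordered set being counted once.

\begin{lemma}\label{lem:dens}
The image of $W_p(H)\,dH$ under $H\mapsto\Lambda(H)=\{\mu_1,\ldots,\mu_p\}$ has the density
\[
\rho_p=\Gamma(\nu)^p\prod_{i<j}|\mu_i-\mu_j|\prod_i|1+\mu_i^2|^{-\nu}\prod_{\Im\mu_i>0}\omega(y_i),\qquad
\sinh 2y_i:=\frac{2\Im\mu_i}{|1+\mu_i^2|}.
\]
\end{lemma}
\begin{proof}
The case $p=1$ is immediate. For $p=2$ and eigenvalues $\mu,\bar\mu$ with $\mu=\xi+\ii\eta$, $\eta>0$, write
\[
H=\begin{bmatrix}\xi+u&v+t\\v-t&\xi-u\end{bmatrix},\qquad dH=4\,d\xi\,du\,dv\,dt .
\]
Then $\eta^2=t^2-u^2-v^2$ and $\det(I+HH^T)=|1+\mu^2|^2+4t^2$. Polar coordinates in $(u,v)$ give the density
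\[
\pi^{-3/2}\Gamma(\nu)\Gamma(n+1)\cdot16\pi\eta\int_\eta^\infty\big(|1+\mu^2|^2+4t^2\big)^{-n-1}dt .
\]
The substitution $2t=|1+\mu^2|\sinh t'$ turns it into the stated expression.

All other cases follow by splitting the spectrum. The graph of $X\in\RR^{q\times p}$ is invariant under a matrix $H$ of order $p+q\leq n$ exactly when $H_{21}=XH_{11}+XH_{12}X-H_{22}X$. In that case
\[
H=LUL^{-1},\qquad L=\begin{bmatrix}I&0\\X&I\end{bmatrix},\qquad U=\begin{bmatrix}H_1&Y\\0&H_2\end{bmatrix},
\]
with $Y=H_{12}$, $H_1=H_{11}+YX$ and $H_2=H_{22}-XY$. The derivative of $X\mapsto H_{21}$ is $Z\mapsto ZH_1-H_2Z$. Its determinant has modulus $R:=\prod|\lambda-\mu|$, the product being over $\lambda\in\Lambda(H_1)$ and $\mu\in\Lambda(H_2)$.

We now repeat the proof of Lemma~\ref{lem:KR}, using $H_1,H_2,Y$ as variables. Dominated convergence applies, because $W_{p+q}(LUL^{-1})/W_{p+q}(U)$ is bounded above and away from zero for bounded $X$. The result is
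\[
\int\sum f(\Lambda_1,\Lambda_2)\,W_{p+q}(H)\,dH=v_{p,q}\int f(\Lambda(H_1),\Lambda(H_2))\,R\,W_{p+q}(U)\,dH_1\,dH_2\,dY .
\]
The sum runs over the splittings of $\Lambda(H)$ into conjugation invariant sets of sizes $p$ and $q$.

Put $\delta_i:=\det(I+H_iH_i^T)$ and $Y=(I+H_1H_1^T)^{1/2}\widetilde Y(I+H_2^TH_2)^{1/2}$. Then $dY=\delta_1^{q/2}\delta_2^{p/2}d\widetilde Y$, and a Schur complement gives $\det(I+UU^T)=\delta_1\delta_2\det(I+\widetilde Y\widetilde Y^T)$. So \eqref{eq:tint} yields $v_{p,q}\int W_{p+q}(U)\,dY=W_p(H_1)W_q(H_2)$. Therefore $\rho_{p+q}(\Lambda_1\cup\Lambda_2)=R\,\rho_p(\Lambda_1)\rho_q(\Lambda_2)$, and induction completes the proof.
\end{proof}

\subsection{A Pfaffian formula}
We index rows and columns by the $n$ half-integers
\[
\mathcal I:=\big\{\tfrac12,-\tfrac32,\tfrac52,\ldots,(-1)^{n-1}(n-\tfrac12)\big\}.
\]
For $a,b\in\mathcal I$, the integer $a+b$ is odd and $a-b$ is even. Let $\Omega(s)$ be the skew-symmetric matrix with entries
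\begin{equation}\label{eq:Omega}
\Omega_{ab}:=s^2\,\frac{a-b}{4ab(a+b)}-\frac{m\big(\frac{a-b}2\big)-1}{a^2-b^2},\qquad a\neq b .
\end{equation}
If $n$ is odd, we border it skew-symmetrically with the last column $(s/(2a))_{a\in\mathcal I}$. Only values of $m$ at integers occur in \eqref{eq:Omega}, and these are rational.

\begin{theorem}\label{th:exact}
Under Assumption~\ref{ass}, for all $n\geq1$ and $s>0$,
\[
\Phi_n(s)=c_n\,|\Pf\Omega(s)|,\qquad c_n:=\frac{(2/\pi)^{n/2}\,\Gamma(\nu)^n}{\prod_{j=0}^{n-1}(2j)!}.
\]
In particular, all $2^n$ solutions are real with probability
$\frac{c_n}{(2n-1)!!}\prod_{a<b}\big|\frac{a-b}{a+b}\big|$, where $a,b\in\mathcal I$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:KR} take $f(\Lambda)=s^{\#(\Lambda\cap\RR)}$ if $\Lambda$ lies in the open right half-plane, and $f(\Lambda)=0$ otherwise. By Lemma~\ref{lem:struct} the left-hand side is $\Phi_n(s)$. Lemma~\ref{lem:det}, \eqref{eq:weight} and Lemma~\ref{lem:dens} give
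\begin{equation}\label{eq:muint}
\Phi_n(s)=\frac{2^{n/2}\Gamma(\nu)^n}{\gamma_{2n}}\int f(\Lambda)\,\big|\det[\mu_i^{2j-1}]_{i,j=1}^n\big|\prod_i|1+\mu_i^2|^{-\nu}\prod_{\Im\mu_i>0}\omega(y_i)\,d\Lambda .
\end{equation}

We substitute $\mu=\tan z$, a version of the change of variables in \cite{FM}. It maps the half-strip $\Sigma:=\{x+\ii y:0<x<\frac\pi2,\ y>0\}$ onto the first quadrant, and $2\Im\mu/|1+\mu^2|=\sinh2y$. Let $\mathcal C_p$ be the set of lists
\[
\Xi=(x_1,\ldots,x_r,\bar z_1,z_1,\ldots,\bar z_k,z_k),\qquad r+2k=p,\quad 0<x_1<\cdots<x_r<\tfrac\pi2,\quad z_j\in\Sigma,
\]
with the measure $d\tau_p:=\frac{s^r}{k!}\prod_i dx_i\prod_j\omega(\Im z_j)\,d^2z_j$.

Together with the Jacobian, each point $\xi$ of the list contributes the factor $|\cos\xi|^{2n-1}$. This turns $\mu^{2j-1}$ into $\sin^{2j-1}\xi\,(1-\sin^2\xi)^{n-j}$, which a unitriangular column operation reduces to $\sin^{2j-1}\xi$. Moreover, $\sin(2j-1)\xi$ is an odd polynomial in $\sin\xi$ with leading coefficient $(-4)^{j-1}$. The duplication formula gives $\gamma_{2n}=2^{-n(n-1)}\pi^{n/2}\prod_{j=0}^{n-1}(2j)!$. Hence, with $\phi_a(z):=\sin2az$, formula \eqref{eq:muint} becomes
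\begin{equation}\label{eq:zint}
\Phi_n(s)=c_n\int_{\mathcal C_n}\big|\det[\phi_a(\xi)]_{\xi\in\Xi,\,a\in\mathcal I}\big|\,d\tau_n .
\end{equation}
The determinant is a fixed real multiple of
\begin{equation}\label{eq:vdm}
\prod_i\sin\xi_i\prod_{i<j}(\sin^2\xi_j-\sin^2\xi_i).
\end{equation}
On $\Sigma$ we have $2\Im\sin^2z=\sin2x\sinh2y>0$. So \eqref{eq:vdm} is $\ii^k$ times a nonnegative number, and the integrand in \eqref{eq:zint} is $\pm\ii^{-k}\det[\phi_a(\xi)]$ with a sign that depends only on $n$.

Let $\mathcal V$ be the real span of the $\phi_a$. For $f,h\in\mathcal V$ define
\[
\langle f,h\rangle:=s^2\iint_{0<x<x'<\pi/2}\big(f(x)h(x')-h(x)f(x')\big)\,dx\,dx'+2\int_\Sigma\Im\big(f(\bar z)h(z)\big)\,\omega(y)\,d^2z .
\]
The last integral converges absolutely, since $\omega(y)=\mathcal O(e^{-(4n+2)y})$. We use de Bruijn's integration formulas \cite{dB}, combined as in \cite{Sin}. They state that, for $f_1,\ldots,f_p\in\mathcal V$,
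\begin{equation}\label{eq:dB}
\int_{\mathcal C_p}\ii^{-k}\det[f_j(\xi)]_{\xi\in\Xi,\,j\leq p}\,d\tau_p=\Pf\big[\langle f_i,f_j\rangle\big]_{i,j=1}^p ,
\end{equation}
where for odd $p$ the matrix is bordered with the column $(s\int_0^{\pi/2}f_i)_i$.

It remains to compute the entries. Over $(0,\frac\pi2)$, the integrals of $\sin2ax$, $\sin2(a+b)x$ and $\sin2(a-b)x$ are $\frac1{2a}$, $\frac1{a+b}$ and $0$. This gives the border. It also shows that the double integral in $\langle\phi_a,\phi_b\rangle$ equals
\[
\frac1{2a}\Big(\frac1{2b}-\frac1{2(a+b)}\Big)-\frac1{2b}\Big(\frac1{2a}-\frac1{2(a+b)}\Big)=\frac{a-b}{4ab(a+b)} .
\]
Furthermore,
\[
2\Im\big(\phi_a(\bar z)\phi_b(z)\big)=\sin2(a+b)x\,\sinh2(b-a)y-\sin2(b-a)x\,\sinh2(a+b)y .
\]
By \eqref{eq:omega}, its integral against $\omega$ is $(m(\frac{a-b}2)-1)/(b^2-a^2)$. Thus $\langle\phi_a,\phi_b\rangle=\Omega_{ab}$, which proves the formula for $\Phi_n$. The coefficient of $s^n$ follows from Schur's identity $\Pf[\frac{a_i-a_j}{a_i+a_j}]=\prod_{i<j}\frac{a_i-a_j}{a_i+a_j}$, with a border of ones if $n$ is odd.
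\end{proof}

\section{The large-dimensional setting}\label{sec:large}
In this section $s>0$ is fixed and $n\geq3$. The constants implied by $\lesssim$, $\gtrsim$ and $\mathcal O$ depend only on $s$. We scale $\Omega(s)$ and compare it with a matrix whose singular values are known. The perturbation is too large to control the smallest singular values, so we bound these separately.

Define
\[
\theta(x):=1+\frac{s^2-1}{m(x)},\qquad d_a:=\Big(\frac{\pi\,m(a)\theta(a)}{4|a|}\Big)^{1/2}.
\]
Since $m\geq1$, the function $\theta$ lies between $1$ and $s^2$. Let $\widetilde\Omega$ be obtained from $\Omega(s)$ by dividing row and column $a$ by $d_a$, for each $a\in\mathcal I$. We have
\[
\prod_{a\in\mathcal I}m(a)=\frac{\prod_{j=0}^{2n-1}j!}{\Gamma(\nu)^{2n}}=\frac{(2n-1)!!\,\prod_{j=0}^{n-1}(2j)!^2}{\Gamma(\nu)^{2n}},\qquad
\prod_{a\in\mathcal I}4|a|=2^n(2n-1)!! .
\]
So the constant in Theorem~\ref{th:exact} cancels exactly, and
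\begin{equation}\label{eq:scaled}
\Phi_n(s)^2=\det\widetilde\Omega\cdot\prod_{a\in\mathcal I}\theta(a).
\end{equation}

\subsection{A comparison matrix}
Let $G$ be the real symmetric matrix with entries
\[
G_{ab}:=\frac{2}{\pi(a+b)}\,\frac{m\big(\frac{a-b}2\big)}{\sqrt{m(a)m(b)}},\qquad a,b\in\mathcal I .
\]

\begin{lemma}\label{lem:G}
The singular values of $G$ are the numbers $g_0,\ldots,g_{n-1}$ in \eqref{eq:g}. They satisfy $g_j\gtrsim\min\{1,(j+1)/\sqrt n\}$, and
\begin{equation}\label{eq:prodg}
g_0g_1\cdots g_{n-1}=(\sqrt2+o(1))\,e^{-\kappa\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the polynomials of degree less than $2n$ in $L^2(d\chi)$, where $d\chi:=(1+|w|^2)^{-2n-1}d^2w$. The monomials are orthogonal, and
\[
h_j:=\int|w|^{2j}d\chi=\frac{\pi\,j!\,(2n-1-j)!}{(2n)!}=\frac{\pi\Gamma(\nu)^2}{(2n)!}\,m(j+1-\nu).
\]
Label $w^j$ by $j+1-\nu\in\mathcal I\cup(-\mathcal I)$. The integral $\int_0^{2\pi}\sgn(\sin t)e^{\ii lt}dt$ is $4\ii/l$ for odd $l$ and zero for even $l$. In the normalized monomials, the Hermitian form $\int p\bar q\,\sgn(\Im w)\,d\chi$ therefore has the matrix $\left[\begin{smallmatrix}0&\ii G\\-\ii G&0\end{smallmatrix}\right]$.

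The map $p\mapsto\big(\frac{w+\ii}{\sqrt2}\big)^{2n-1}p\big(\frac{w-\ii}{w+\ii}\big)$ is unitary. It shows that this form is unitarily equivalent to $\int p\bar q\,\sgn(1-|w|)\,d\chi$, which is diagonal in the monomials. The incomplete beta integral gives
\begin{equation}\label{eq:bj}
b_j:=\frac1{h_j}\int_{|w|<1}|w|^{2j}d\chi=4^{-n}\sum_{i>j}\binom{2n}i .
\end{equation}
The diagonal entries are $2b_j-1$. Since $b_{2n-1-j}=1-b_j$, and $2b_j-1=g_{n-1-j}$ for $j<n$, the first claim follows.

Put $t_j:=(j+\frac12)/\sqrt n$. For $|i|\leq\sqrt n\log n$, Stirling's formula shows that $4^{-n}\binom{2n}{n+i}$ equals $(\pi n)^{-1/2}\int_{i-1/2}^{i+1/2}e^{-t^2/n}dt$ up to a relative error $\mathcal O(n^{-1}\log^4n)$. Hence
\[
g_j=\erf(t_j)\big(1+\mathcal O(n^{-1}\log^4n)\big),\qquad j\leq\sqrt n\log n .
\]
For larger $j$, both $g_j$ and $\erf(t_j)$ are $1-\mathcal O(e^{-\log^2n})$, the former by Hoeffding's inequality. This gives the lower bound, and also $\sum_{j<n}\log g_j=\sum_{j\geq0}\log\erf(t_j)+o(1)$.

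The function $f(t):=\log\erf(t)+\frac12\log(1+t^{-2})$ is smooth on $[0,\infty)$. It has integral $\frac\pi2-\kappa$, and $f''$ is integrable. The midpoint rule gives $\sum_{j\geq0}f(t_j)=(\frac\pi2-\kappa)\sqrt n+o(1)$. Since $\prod_{j\geq0}(1+t_j^{-2})=\cosh(\pi\sqrt n)$, we obtain \eqref{eq:prodg}.
\end{proof}

Let $F:=-\diag(\sgn a)\,G$. If $n$ is odd, we append to $F$ a diagonal entry $1=g_n$. In both cases the singular values of $F$ are the $g_j$.

\begin{lemma}\label{lem:E}
The matrix $E:=\widetilde\Omega-F$ satisfies $\|E\|_F\lesssim\log n$ and $\|E\|_*\lesssim n^{1/4}\log n$.
\end{lemma}
\begin{proof}
From $t^{-1}\leq(\log\Gamma)''(t)\leq t^{-1}+t^{-2}$ we get
\begin{equation}\label{eq:convex}
\frac2\nu\leq(\log m)''(x)\leq\frac4{\nu-x},\qquad m(x)\geq e^{x^2/\nu},\qquad 0\leq x\leq n-\tfrac12 .
\end{equation}
On this interval $\theta$ is thus monotone, and
\begin{equation}\label{eq:thetaprime}
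x|\theta'(x)|\lesssim\frac{x^2}{\nu-x}\,e^{-x^2/\nu}\lesssim1 .
\end{equation}
For the last step, treat $x\leq\nu/2$ and $x>\nu/2$ separately and use $\nu-x\geq1$.

Given $a,b\in\mathcal I$, put $u=|a|$, $v=|b|$, $w=(u+v)/2$ and $q=m(w)/\sqrt{m(u)m(v)}$. By \eqref{eq:convex}, $q\leq e^{-(u-v)^2/(4\nu)}$. We claim that
\begin{equation}\label{eq:entry}
|E_{ab}|\lesssim q/\sqrt{uv}.
\end{equation}
Note that a term of size $\mathcal O(m(w)/(uv))$ in $\Omega_{ab}$ contributes $\mathcal O(q/\sqrt{uv})$ to $\widetilde\Omega_{ab}$.

Suppose that $ab>0$, and let $t=|u-v|/2\leq w$. Then $m(t)\leq m(w)$, so $|F_{ab}|\leq q/\sqrt{uv}$. The function $(m(x)-1)/x$ increases, because $m$ is convex and $m(0)=1$. For $a\neq b$ it follows that
\[
|\Omega_{ab}|\leq\frac{s^2}{4uv}+\frac{m(t)-1}{4tw}\leq\frac{s^2}{4uv}+\frac{m(w)}{4w^2}\lesssim\frac{m(w)}{uv}.
\]
Since $\Omega_{aa}=0$, this proves \eqref{eq:entry} for $ab>0$.

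Suppose that $ab<0$. Then $|a-b|=2w$, and \eqref{eq:Omega} can be written as
\[
\Omega_{ab}=-\frac{m(w)\theta(w)}{2w(u-v)}+\frac{s^2(a+b)}{4ab(a-b)} .
\]
The second term has modulus at most $s^2/(4uv)$. After scaling, the first one becomes
\[
F_{ab}\cdot\frac{\sqrt{uv}}w\cdot\frac{\theta(w)}{\sqrt{\theta(u)\theta(v)}},\qquad F_{ab}=-\frac{2q}{\pi(u-v)} .
\]
We have $0\leq1-\sqrt{uv}/w\leq|u-v|/\sqrt{uv}$. By monotonicity and \eqref{eq:thetaprime},
\[
\big|\theta(w)-\sqrt{\theta(u)\theta(v)}\big|\leq|\theta(u)-\theta(v)|\lesssim|\log(u/v)|\leq|u-v|/\sqrt{uv}.
\]
This proves \eqref{eq:entry} for $ab<0$.

By \eqref{eq:entry}, the block of $E$ indexed by $\mathcal I$ has the form $LRL$, with $L=\diag(|a|^{-1/2})$ and $|R_{ab}|\lesssim e^{-(u-v)^2/(4\nu)}$. Since $\|L\|_F^2\lesssim\log n$, we get
\[
\|LRL\|_F\lesssim\log n,\qquad \|LRL\|_*\leq\|L\|_F\|RL\|_F\lesssim n^{1/4}\log n .
\]
For odd $n$, the border $e$ of $\widetilde\Omega$ has entries with
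\begin{equation}\label{eq:border}
e_a^2=\frac{s^2}{\pi|a|\,(m(a)+s^2-1)}\leq\frac1{\pi|a|}.
\end{equation}
The last row and column of $E$ thus form a matrix of rank at most two and of norm $\mathcal O(\sqrt{\log n})$.
\end{proof}

\subsection{A bound for the inverse}
The next lemma rests on the fact that $\Pf\widetilde\Omega$ is, up to sign, the integral of a nonnegative function. We dominate each Pfaffian cofactor by this same integral.

\begin{lemma}\label{lem:inv}
The matrix $\widetilde\Omega$ is invertible, and $\|\widetilde\Omega^{-1}\|_2\lesssim n^6$.
\end{lemma}
\begin{proof}
Let $\psi_a:=\phi_a/d_a$, and give $\mathcal V$ the norm $\|\cdot\|$ in which the $\psi_a$ are orthonormal. For a list $\Xi$ of $n$ points, write $\Delta(\Xi):=\det[\psi_a(\xi)]$. The proof of Theorem~\ref{th:exact} gives
\begin{equation}\label{eq:pos}
|\Pf\widetilde\Omega|=\int_{\mathcal C_n}|\Delta|\,d\tau_n>0 .
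\end{equation}
For $\Xi\in\mathcal C_{n-2}$ with $k$ conjugate pairs, define a skew-symmetric matrix $\Theta(\Xi)$ by
\[
\ii^{-k}\Delta(\Xi,z,z')=\sum_{a,b\in\mathcal I}\Theta_{ab}(\Xi)\,\psi_a(z)\psi_b(z').
\]
Let $a\neq b$. Up to a sign independent of $\Xi$, the entry $\Theta_{ab}$ is $\ii^{-k}$ times the determinant on $\Xi$ of the functions other than $\psi_a,\psi_b$. By \eqref{eq:dB} with $p=n-2$, its integral is, up to sign, the Pfaffian of $\widetilde\Omega$ without the rows and columns $a,b$. The Pfaffian cofactor formula therefore gives
\begin{equation}\label{eq:cof}
|(\widetilde\Omega^{-1})_{ab}|\,|\Pf\widetilde\Omega|\leq\int_{\mathcal C_{n-2}}|\Theta_{ab}|\,d\tau_{n-2}.
\end{equation}

By \eqref{eq:vdm} there is a real number $\lambda=\lambda(\Xi)$ such that
\[
\ii^{-k}\Delta(\Xi,z,z')=\lambda\big(f(z)h(z')-h(z)f(z')\big),
\]
where $f(z):=\sin z\prod_{\xi\in\Xi}(\sin^2z-\sin^2\xi)$ and $h(z):=f(z)\sin^2z$ belong to $\mathcal V$. Hence $|\Theta_{ab}|\leq|\lambda|\,\|f\|\,\|h\|$.

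Multiplication by $\sin^2z$ sends $\phi_u$ to $\frac12\phi_u-\frac14\phi_{u+1}-\frac14\phi_{u-1}$. The function $f$ is a combination of the $\phi_u$ with $\frac12\leq u\leq n-\frac32$. For these $u$ we have $m(u+1)/m(u)=(\nu+u)/(\nu-u-1)\leq2n$, and so $d_{u\pm1}\lesssim\sqrt n\,d_u$. Thus $\|h\|\lesssim\sqrt n\,\|f\|$, and
\begin{equation}\label{eq:up}
|\Theta_{ab}(\Xi)|\lesssim n^{1/2}|\lambda|\,\|f\|^2 .
\end{equation}

On the other hand, $|\Delta(\Xi,\bar z,z)|=|\lambda|\,|f(z)|^2\sin2x\sinh2y$ for $z=x+\ii y\in\Sigma$. Write $f=\sum f_a\psi_a$. For fixed $y$, the function $|f(x+\ii y)|^2$ is even and $\pi$-periodic in $x$, with mean
\[
\ell(y)=\tfrac12\sum_af_a^2\,d_a^{-2}\cosh4ay .
\]
It is at most $2n\,\ell(y)$, since $f$ is a sum of at most $2n$ exponentials. The two end intervals of $(0,\frac\pi2)$ of length $\pi/(16n)$ therefore carry at most half of its integral. Outside them $\sin2x\geq1/(4n)$. It follows that
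\[
\int_0^{\pi/2}|f(x+\ii y)|^2\sin2x\,dx\geq\frac{\pi\,\ell(y)}{16n}.
\]
For $u=|a|$ we have $\sinh4uy\leq4uy\cosh4uy\leq2u\sinh2y\cosh4uy$. Also $1-1/m(u)\gtrsim1/n$ by \eqref{eq:convex}. So \eqref{eq:omega} gives
\[
\int_0^\infty\sinh2y\,\cosh4uy\,\omega(y)\,dy\geq\frac{m(u)-1}{4u^2}\gtrsim\frac{d_a^2}{n^2}.
\]
The last two displays show that $\int_\Sigma|\Delta(\Xi,\bar z,z)|\,\omega(y)\,d^2z\gtrsim n^{-3}|\lambda|\,\|f\|^2$. Together with \eqref{eq:up}, this yields
\[
|\Theta_{ab}(\Xi)|\lesssim n^{7/2}\int_\Sigma|\Delta(\Xi,\bar z,z)|\,\omega(y)\,d^2z .
\]
The measure $d\tau_{n-2}\,\omega(y)\,d^2z$ is $d\tau_n$ times the number of conjugate pairs, and this number is at most $n/2$. Hence \eqref{eq:pos} and \eqref{eq:cof} give $|(\widetilde\Omega^{-1})_{ab}|\lesssim n^{9/2}$. The block $\Psi$ of $\widetilde\Omega^{-1}$ indexed by $\mathcal I$ thus satisfies $\|\Psi\|_2\lesssim n^{11/2}$, which settles the case of even $n$.

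For odd $n$, write $\widetilde\Omega=\left[\begin{smallmatrix}\Omega'&e\\-e^T&0\end{smallmatrix}\right]$ and $\widetilde\Omega^{-1}=\left[\begin{smallmatrix}\Psi&p\\-p^T&0\end{smallmatrix}\right]$. Then $ep^T=\Omega'\Psi-I$. We have $\|e\|_2\gtrsim1$ by \eqref{eq:border}, since $m(\frac12)\leq m(1)\leq3$. Lemma~\ref{lem:E} gives $\|\Omega'\|_2\lesssim\log n$. So $\|p\|_2\lesssim n^6$.
\end{proof}

\subsection{An asymptotic result}
\begin{theorem}\label{th:asym}
Under Assumption~\ref{ass}, for each fixed $s>0$ and $n\to\infty$,
\begin{equation}\label{eq:asym}
\log\Phi_n(s)=\frac{\sqrt n}2\int_0^\infty\log\Big[\erf(t)\big(1+(s^2-1)e^{-t^2}\big)\Big]dt+\mathcal O(n^{1/3}\log^2n).
\end{equation}
In particular, \eqref{eq:main} holds. Moreover, conditionally on $N>0$,
\[
\frac{\log_2N-n/2}{\sqrt n}\longrightarrow\frac{\sqrt\pi}4\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
Let $\sigma_0\leq\sigma_1\leq\cdots$ be the singular values of $\widetilde\Omega$, and put $\delta_j:=\sigma_j-g_j$. Mirsky's theorem \cite{Mir} states that $\|\diag(\delta_j)\|\leq\|E\|$ in every unitarily invariant norm. By Lemma~\ref{lem:E},
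\[
\sum_j\delta_j^2\lesssim\log^2n,\qquad\sum_j|\delta_j|\lesssim n^{1/4}\log n .
\]
Let $J:=\lceil n^{1/3}\log n\rceil$, and call $j$ exceptional if $j<J$ or $|\delta_j|>g_j/2$. For $j\geq J$ we have $g_j\gtrsim J/\sqrt n$. So the number of exceptional indices is at most $J+\mathcal O(nJ^{-2}\log^2n)\lesssim n^{1/3}\log n$.

Lemmas~\ref{lem:G}--\ref{lem:inv} give $n^{-6}\lesssim\sigma_j\lesssim\log n$ and $n^{-1/2}\lesssim g_j\leq1$. Each exceptional index thus has $|\log(\sigma_j/g_j)|\lesssim\log n$. For the other indices,
\[
\sum|\log(\sigma_j/g_j)|\lesssim\sum_{j\geq J}|\delta_j|\Big(1+\frac{\sqrt n}j\Big)\lesssim n^{1/4}\log n+\sqrt{n/J}\,\log n .
\]
With \eqref{eq:prodg} we conclude that $\log\det\widetilde\Omega=-\kappa\sqrt n+\mathcal O(n^{1/3}\log^2n)$.

For $|x|\leq\sqrt n\log n$, the bounds on $(\log\Gamma)''$ used in \eqref{eq:convex} give $\log m(x)=x^2/n+\mathcal O(n^{-1}\log^4n)$. For larger $|x|$ we have $|\log\theta(x)|\lesssim e^{-x^2/\nu}$. Comparing a monotone Riemann sum with its integral, we find
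\[
\sum_{a\in\mathcal I}\log\theta(a)=2\sqrt n\,\beta(s)+\mathcal O(1),\qquad\beta(s):=\frac12\int_0^\infty\log\big(1+(s^2-1)e^{-t^2}\big)dt .
\]
Now \eqref{eq:scaled} gives \eqref{eq:asym}, and \eqref{eq:Phi} gives \eqref{eq:main}.

Finally, $\EE[s^r\mid N>0]=\Phi_n(s)/\Phi_n(1)=\exp(\beta(s)\sqrt n+o(\sqrt n))$, where $\beta(1)=0$ and $\beta'(1)=\sqrt\pi/2$. Markov's inequality, with $s$ slightly larger and slightly smaller than $1$, shows that $r/\sqrt n\to\sqrt\pi/2$ in conditional probability. It remains to recall that $\log_2N=(n+r)/2$.
\end{proof}

The integral $\beta(s)$ also governs the real eigenvalues of an unstructured Gaussian pencil \cite[Proposition 2]{For}. The term $\log\erf$ has no counterpart there. It is the cost of keeping the spectrum of $K^{-1}S$ off the imaginary axis. A polynomial bound on an extreme eigenvalue plays a role similar to that of Lemma~\ref{lem:inv} in \cite{KPTTZ}, where it is derived from trace estimates for a positive definite matrix.

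\section{The conjugate transposed equation}\label{sec:star}
The equation
\begin{equation}\label{eq:star}
DX+X^*A-X^*BX+C=0,\qquad A,B,C,D,X\in\CC^{n\times n},
\end{equation}
is not polynomial over $\CC$, so it too may be unsolvable. Here the singular values of $G$ give the exact answer.

\begin{theorem}\label{th:star}
Let the entries of $A,B,C,D$ be independent, with density $\pi^{-1}e^{-|z|^2}$. Almost surely, \eqref{eq:star} has either $2^n$ solutions or none. For every $n\geq1$ it is solvable with probability
\[
p_n^*=\prod_{j=0}^{n-1}\ 4^{-n}\sum_{|i|\leq j}\binom{2n}{n+i},
\]
and $p_n^*=(\sqrt2+o(1))e^{-\kappa\sqrt n}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Almost surely, $M$ is invertible and $M^{-*}M$ has distinct eigenvalues. Indeed, this fails only on a real algebraic set, and it holds for $B=C=0$, $D=I$, $A=\diag(2,\ldots,n+1)$.

If $u^*Mv$ vanishes on an $n$-dimensional subspace $\mathcal U$, then $M\mathcal U=\mathcal U^\perp=M^*\mathcal U$. So $\mathcal U$ is spanned by eigenvectors of $M^{-*}M$. These satisfy $(1-\lambda\bar\mu)v_\mu^*Mv_\lambda=0$, and hence $v_\mu^*Mv_\lambda\neq0$ exactly when $\lambda\bar\mu=1$. Thus $\mathcal U$ uses no unimodular eigenvalue, and at most one eigenvalue from each pair $\{\lambda,1/\bar\lambda\}$. There is no such $\mathcal U$ if some eigenvalue is unimodular, and otherwise there are $2^n$. By unitary invariance they are almost surely graphs, as in Lemma~\ref{lem:struct}. Exactly one of them uses only eigenvalues in the open unit disk $\mathbb D$.

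We count this solution as in Lemma~\ref{lem:KR}. When $X=0$ is a solution, its eigenvalues $\lambda_1,\ldots,\lambda_n$ are those of $H:=D^{-*}A$. The invariant measure $\det(I+X^*X)^{-2n}dX$ has mass $\pi^{n^2}\prod_{j=1}^n\Gamma(j)/\Gamma(n+j)$ \cite[Chapter 2]{Hua}, and this equals $\pi^{n^2}/\EE|\det D|^{2n}$. Therefore
\[
p_n^*=\frac{\EE\big[\,|\det_{\RR}(Y\mapsto DY+Y^*A)|\ \mathbf 1_{\Lambda(H)\subset\mathbb D}\big]}{\EE|\det D|^{2n}} .
\]
The substitution $Z=DY$ has real Jacobian $|\det D|^{2n}$ and leads to the map $Z\mapsto Z+Z^*H$. If $R^{-1}HR$ is diagonal, then in the coordinates $R^*ZR$ this map reads $z_{ij}\mapsto z_{ij}+\lambda_j\bar z_{ji}$. Its real determinant is $\prod_{i,j}(1-\lambda_i\bar\lambda_j)$, which is positive on $\mathbb D^n$.

Under the normalized weight $|\det D|^{2n}$, the density of $H$ is proportional to $\det(I+HH^*)^{-3n}$, by the computation behind \eqref{eq:weight}. Its eigenvalues then have a law proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_id\chi(\lambda_i)$, with $d\chi$ as in Lemma~\ref{lem:G}. This is the induced spherical ensemble \cite{FF}. It also follows from the splitting in Lemma~\ref{lem:dens}, where over $\CC$ the Jacobians are $R^2$ and $\delta_1^q\delta_2^p$. The normalizing constant is $n!\,h_0\cdots h_{n-1}$, so
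\[
p_n^*=\frac1{n!\,h_0\cdots h_{n-1}}\int_{\mathbb D^n}\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_{i,j}(1-\lambda_i\bar\lambda_j)\prod_id\chi(\lambda_i).
\]
Up to a sign depending only on $n$, the integrand is the homogeneous Vandermonde determinant of order $2n$ with the rows $(\lambda_i^j)_{j=0}^{2n-1}$ and $(\bar\lambda_i^{2n-1-j})_{j=0}^{2n-1}$. By de Bruijn's formula \cite{dB}, the integral equals
\[
\pm\,n!\,\Pf\Big[\int_{\mathbb D}\big(\lambda^j\bar\lambda^{2n-1-l}-\lambda^l\bar\lambda^{2n-1-j}\big)d\chi\Big]_{j,l=0}^{2n-1}.
\]
Only the entries with $j+l=2n-1$ are nonzero. For $j<n$ they equal $h_j(2b_j-1)=h_jg_{n-1-j}$, by \eqref{eq:bj}, which holds for all $n\geq1$. Hence $p_n^*=g_0\cdots g_{n-1}$, and \eqref{eq:prodg} gives the asymptotic formula.
\end{proof}

In the terminology of \cite{CKZ}, $p_n^*$ is the probability that $0$ lies in the rank-$n$ numerical range of a complex Gaussian matrix of order $2n$.

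\section{Examples}\label{sec:ex}
\begin{example}
Table~\ref{tab} evaluates Theorems~\ref{th:exact} and~\ref{th:star} for $n\leq4$. Already for $n=3$, more than half of all equations \eqref{eq:TR} have no real solution. The approximation $\sqrt2\,e^{-\kappa\sqrt n}$ to the last column gives $0.5027$, $0.3275$, $0.2357$ and $0.1787$.
\end{example}

\begin{table}[ht]
\centering
\caption{The distribution of $N$, and the probability $p_n^*$. Decimal values are rounded.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|cccc|cc|c|}
\hline
$n$&$\PP(N=2)$&$\PP(N=4)$&$\PP(N=8)$&$\PP(N=16)$&$\PP(N>0)$&$\EE N$&$p_n^*$\\
\hline
1&$\frac{\sqrt2}2$&0&0&0&0.7071&1.4142&0.5000\\
2&$\frac3{16}$&$\frac38$&0&0&0.5625&1.8750&0.3281\\
3&0&$\frac{485\sqrt2}{2048}$&$\frac{25\sqrt2}{256}$&0&0.4730&2.4445&0.2365\\
4&0&$\frac{75705}{1048576}$&$\frac{118825}{393216}$&$\frac{1715}{49152}$&0.4093&3.2646&0.1793\\
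\hline
\end{tabular}
\end{table}

\begin{example}
For $n=2$ we have $c_2=\frac9{16}$ and $\Pf\Omega(s)=\frac23s^2+\frac13$, so $\EE N=\frac{15}8$. This value can be checked without section~\ref{sec:exact}. Since $v_{2,2}=2\pi^2$, Lemma~\ref{lem:KR} with $f=1$ and Lemma~\ref{lem:det} give
\[
\EE N=\EE\big[|\det Q|\,|\operatorname{trace}(\operatorname{adj}(P)Q)|\big]=\sqrt{2/\pi}\ \EE\big[|\det Q|\,\|Q\|_F\big].
\]
Here $\EE|\det Q|=1$. Under the weight $|\det Q|$, the norm $\|Q\|_F$ has the chi distribution with six degrees of freedom, whose mean is $15\sqrt{2\pi}/16$. We recover $\EE N=\frac{15}8$.
\end{example}

\section{Conclusions}\label{sec:concl}
For T-Riccati equations with independent standard Gaussian coefficients, we have found the distribution of the number of real solutions and the exponential rates of its mean and of the probability of solvability. Solvable equations form a vanishing fraction of all equations as $n$ grows. Hence no existence criterion over $\RR$, and no convergence theorem for an iteration in real arithmetic, can cover more than a vanishing fraction of the data in this model.

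Two questions remain. In the real case our error term does not determine the prefactor of the exponential, as \eqref{eq:prodg} does in the complex case. Moreover, the proofs use the orthogonal invariance of $M$, so they do not cover the sparse and low-rank data of the large-scale setting in \cite{BP}.

\end{document}
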